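# Limits on Certifying Propagation Stability for Directed Networks of Two-Channel Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local frequency-response test of Roy, Sarker, and Xue guarantees that a network of identical stable linear subsystems is propagation stable when the coupling strength is below an explicit threshold. The extent to which an efficient test can guarantee more is examined. A fixed stable subsystem with four states, two inputs, and two outputs is exhibited with the following property. For every fixed $\varepsilon>0$, it is NP-hard to distinguish weighted acyclic digraphs on which propagation stability is lost within a factor $1+\varepsilon$ of the local threshold from those on which it holds at every coupling strength. For strongly connected digraphs, the same is true with an arbitrarily large finite gap. Weights are written in binary, and the violations in the reduction are small and confined to a narrow window of couplings. Without any complexity assumption, the construction also gives networks that are propagation stable at every coupling, yet lose the property when the subsystem is replaced by two uncoupled copies of itself.

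## I. Introduction

A network of coupled devices may synchronize and still amplify a disturbance as it travels from one device to the next. For cascades, this concern is addressed by string stability [1], which has been extended to meshes and to more general interconnections [2], [3]. Sarker and Roy showed that the responses of scalar consensus processes fall off across cutsets away from the disturbance source [4]. Roy, Sarker, and Xue then studied this falloff, called *propagation stability*, for networks of identical multivariable subsystems [5]. Their main theorem is a sufficient condition: a synchronizing network is propagation stable if a local closed loop at each node has gain at most one.

This condition uses only the subsystem model and the largest weighted in-degree. It is shown in [5] to be necessary at a node with one incoming edge when the subsystem is single-input single-output (SISO), while the multi-input multi-output case is left unresolved. Because nearly all information about the graph is discarded, one might expect a global computation to certify a much wider range of couplings.

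Two lines of work bear on this expectation. The S-procedure is lossless for finitely many shift-invariant quadratic forms [6], which suggests an exact convex test. However, propagation stability involves every finite horizon, and truncated energies are not shift invariant. Separately, limits on distributed stability certificates have been traced to the information that they omit [7]. Such limits do not apply to a test that sees the whole network. No computational lower bound for propagation stability appears to have been published.

The purpose of this article is to give such a bound. There are two contributions, both for one fixed stable subsystem with two inputs and two outputs, on weighted digraphs:

1) It is NP-hard to tell whether the local threshold is accurate to within a factor $1+\varepsilon$ or is conservative by an arbitrarily large factor. For acyclic graphs, the factor can be infinite.

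2) The proof in [5] bounds the energy at a node by an average of its neighbors' energies. Every such bound can fail just above the local threshold, even in a network that is propagation stable at all couplings.

The proof stores a truth assignment in the part of a signal that precedes the horizon, with one time scale for each variable. Reductions from satisfiability are standard in control [8], and frequency separation of logical components also appears in recent hardness proofs for static output feedback [9], [10]. Here there is no controller to choose. The binary choice comes from the phase of a spectral factor, which a slight anisotropy in the output norm restricts to two inequivalent values.

Section II describes the model, and Section III defines the propagation margin. The results are stated and proved in Section IV. An example is given in Section V.

## II. Model

The network synchronization model of [5] is considered:
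$$
\dot{\mathbf x}_i=A\mathbf x_i+B\Big(\alpha\sum_{l\ne i}g_{il}(\mathbf y_l-\mathbf y_i)+\mathbf w_i\Big),\qquad \mathbf y_i=C\mathbf x_i,\qquad i=1,\dots,N. \tag{1}
$$
The disturbance $\mathbf w_i$ is zero except at one node, the *source*, and $\alpha>0$ is the coupling strength. The weights $g_{il}$ are nonnegative, and the digraph $\Gamma$ has an edge from $l$ to $i$ when $g_{il}>0$. The set of incoming neighbors of $i$ is $\mathcal N(i)$. The weighted in-degree is $d_i=\sum_l g_{il}$, and $\Delta=\max_i d_i$.

For a rational parameter $\kappa\in(1,6/5]$, the subsystem $\Sigma_\kappa$ is defined by
$$
J=\begin{bmatrix}0&-1/\kappa\\ \kappa&0\end{bmatrix},\quad
A=\begin{bmatrix}-I-3J&0\\ I&-I-3J\end{bmatrix},\quad
B=\begin{bmatrix}I\\0\end{bmatrix},\quad
C=\begin{bmatrix}I&4I-3J\end{bmatrix}. \tag{2}
$$
Its poles are $-1\pm3j$. In all complexity statements the subsystem is fixed, and the input is a digraph with rational weights written in binary.

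## III. Propagation Margin Definition

Let $E_i(T)=\int_0^T\mathbf y_i^{\mathsf T}\mathbf y_i\,dt$ be the energy of the zero-state response. A set $\mathcal V_C$ is a *separating cutset* if the vertices are partitioned into $\mathcal V_1,\mathcal V_C,\mathcal V_B$, with no edge from $\mathcal V_1$ to $\mathcal V_B$ and with the source outside $\mathcal V_B$. A maximum over the empty set is taken to be zero.

**Definition 1** ([5]). The model is **propagation stable** if the synchronization manifold is asymptotically stable and
$$
E_i(T)\le\max_{c\in\mathcal V_C}E_c(T)\qquad\text{for all } i\in\mathcal V_B,
$$
for every source, disturbance, separating cutset, and horizon $T>0$.

Disturbances in [5] satisfy the Dirichlet conditions. Below, stability is proved for all locally square-integrable disturbances, and violations are produced by polynomial ones.

**Definition 2.** The **propagation margin** $\alpha^*$ is the infimum of the couplings $\alpha>0$ at which the model is not propagation stable, with $\inf\emptyset=\infty$.

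Suppose that $A$ is Hurwitz, and let $G(s)=C(sI-A)^{-1}B$. The local loop $kG(I+kG)^{-1}$ has gain at most one at frequency $\omega$ exactly when
$$
I+k\big(G(j\omega)+G(j\omega)^*\big)\succeq0. \tag{3}
$$
Let $k_*$ be the supremum of the gains $k$ for which (3) holds at all frequencies. The **local threshold** is $\alpha_{\rm loc}=k_*/\Delta$.

In the closed right half-plane $\overline{\mathbb C}_+$, the eigenvalues of $G(s)$ have real part at least $-1/(2k_*)$. Every nonzero Laplacian eigenvalue $\lambda$ has $\operatorname{Re}(1/\lambda)\ge1/(2\Delta)$, by Gershgorin's theorem. Hence the network and the local loops are stable for $\alpha<\alpha_{\rm loc}$, and Theorem 1 of [5] gives
$$
\alpha^*\ge\alpha_{\rm loc}. \tag{4}
$$

## IV. Propagation Margin Analysis

The main result is a reduction from satisfiability of 3-CNF formulas with three distinct variables in each clause, which is NP-complete [11].

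**Theorem 1.** *There is $\kappa_0>1$ such that the following holds for each rational $\kappa\in(1,\kappa_0)$. The subsystem $\Sigma_\kappa$ has $0<k_*<\infty$. For each fixed rational $\alpha_0>k_*$, there is a polynomial-time algorithm that takes a formula $\Phi$ in $n$ variables and a bound $K\ge\alpha_0$ (an integer or $\infty$), and returns a weighted digraph with $\Delta=1$. The digraph is strongly connected if $K<\infty$, and acyclic if $K=\infty$. The resulting network has the following properties.*

1. *Its state matrix is Hurwitz for every $\alpha\le K$.*
2. *If $\Phi$ is unsatisfiable, it is propagation stable for every $\alpha\le K$.*
3. *If $\Phi$ is satisfiable, it is not propagation stable at $\alpha=\alpha_0$, but it is propagation stable for every $\alpha\le K$ with $|\alpha-\alpha_0|\ge2^{-n}$.*

Choosing $\alpha_0<(1+\varepsilon)k_*$ shows how little can be gained over (4).

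**Corollary 1.** *Fix $\Sigma_\kappa$ as in Theorem 1, $\varepsilon>0$, and $R>1+\varepsilon$.*

- *On acyclic digraphs, it is NP-hard to distinguish $\alpha^*\le(1+\varepsilon)\alpha_{\rm loc}$ from $\alpha^*=\infty$.*
- *On strongly connected digraphs, it is NP-hard to distinguish $\alpha^*\le(1+\varepsilon)\alpha_{\rm loc}$ from $\alpha^*\ge R\,\alpha_{\rm loc}$.*
- *On either class, deciding propagation stability at a given coupling is coNP-hard.*

Thus, unless P = NP, any polynomial-time method that returns valid lower bounds on $\alpha^*$ returns at most $(1+\varepsilon)\alpha_{\rm loc}$ on some networks whose margin is infinite. Unless NP = coNP, propagation stability does not always have a short certificate that can be checked in polynomial time.

Theorem 1 is proved in Subsections A–D. Implied constants may depend on $\kappa$ and $\alpha_0$ only. By adding unused variables, $n$ may be assumed to exceed any such constant.

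### A. Signal-Space Description

Identify $u\in\mathbb C$ with $(\operatorname{Re}u,\ \kappa\operatorname{Im}u)^{\mathsf T}\in\mathbb R^2$. Then $J$ is multiplication by $j$, and $\Sigma_\kappa$ is the complex scalar filter $1/z(s)$, where
$$
z(s)=\frac{(s+1+3j)^2}{s+5}.
$$
Since $G$ is bounded and $\operatorname{tr}G(0)=-4/5$, it follows that $0<k_*<\infty$.

Shift signals from $[0,T]$ to $[-T,0]$, and extend them by zero into the past. They then lie in $L^2((-\infty,0];\mathbb C)$, which is regarded as a real Hilbert space with
$$
\langle f,h\rangle=\int_{-\infty}^0\big(\operatorname{Re}f\operatorname{Re}h+\kappa^2\operatorname{Im}f\operatorname{Im}h\big)\,dt .
$$
In this notation $E_i(T)=\|y_i\|^2$. A *stable filter* is a proper complex rational function $F$ without poles in $\overline{\mathbb C}_+$. Stable filters act causally on this space, commute, and satisfy $\|F\|\le\kappa\sup_{\overline{\mathbb C}_+}|F|$.

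Define
$$
H_\alpha=\frac{\alpha}{\alpha+z},\qquad Y_\alpha=\frac{H_\alpha}{1+H_\alpha}=\tfrac12H_{2\alpha},\qquad S_\sigma=\frac{s-\sigma}{s+\sigma}.
$$
Write $H=H_{\alpha_0}$ and $Y=Y_{\alpha_0}$. For real $\sigma\ge0$, let $q_\sigma(x)=(x-Y(\sigma))(x-\overline{Y(\sigma)})$.

**Lemma 1.**

*(a) For all $\alpha>0$, $H_\alpha$ is stable, $\|H_\alpha\|\le2$, $\|H_\alpha\|=O(\alpha)$, and $\|Y_\alpha\|\le1$. The same bounds hold for the moduli of these functions on $\overline{\mathbb C}_+$.*

*(b) For small $\sigma\ge0$, the only zero of $q_\sigma(Y(s))$ in $\overline{\mathbb C}_+$ is a simple zero at $s=\sigma$. For small $\sigma>0$ and all signals $h$,*
$$
\|S_\sigma^3h\|\le O(\sigma^{-3})\,\|q_\sigma(Y)^3h\|.
$$

*(c) If $\lambda>0$ is sufficiently small and $\|q_0(Y_\alpha)h\|\le\lambda\|h\|$ for some $h\ne0$, then $|\alpha-\alpha_0|+\|Y_\alpha-Y\|=O(\sqrt\lambda)$.*

*Proof.* The phase $\phi(s)=2\arg(s+1+3j)-\arg(s+5)$ of $z$ is harmonic on $\overline{\mathbb C}_+$. The derivative of $\phi(j\omega)$ has the sign of $-\omega(\omega+10)$. Its extreme values are therefore
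$$
\phi_0=\phi(0)=2\arctan3\approx143^\circ,\qquad \phi(-10j)=\arctan2-2\arctan7\approx-100^\circ .
$$
Also, $\limsup_{|s|\to\infty}|\phi(s)|\le90^\circ$. By the maximum principle, $|\phi(s)|<\phi_0$ for $s\neq0$. Near the origin,
$$
\phi(s)=\phi_0-\tfrac35\operatorname{Re}s-\tfrac3{50}(\operatorname{Im}s)^2+O\big(|s|\operatorname{Re}s+|s|^3\big).
$$
Hence, for some $c>0$,
$$
\phi_0-|\phi(s)|\ge c\min(1,|s|^2)\qquad\text{on }\overline{\mathbb C}_+. \tag{5}
$$

(a) By (5), $|1+z/\alpha|\ge\sin\phi_0=3/5$, so $|H_\alpha|\le5/3$. The claims follow from $\kappa\le6/5$ and $H_\alpha=\alpha(1-H_\alpha)/z$.

(b) By (5), $Y$ takes the value $Y(0)$ only at $0$, and never takes the value $\overline{Y(0)}$. Also $Y'(0)\ne0$ and $Y(\infty)=0\ne Y(0)$. The function
$$
U_\sigma(s)=\frac{(s+1)\,q_\sigma(Y(s))}{s-\sigma}
$$
is jointly continuous for $\sigma\in[0,1]$ and $s\in\overline{\mathbb C}_+\cup\{\infty\}$, and it has no zero when $\sigma=0$. It is therefore bounded away from zero, uniformly for small $\sigma$. This proves the first claim. The second follows from $S_\sigma=\frac{s+1}{s+\sigma}\,U_\sigma^{-1}q_\sigma(Y)$.

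(c) There is $s\in\overline{\mathbb C}_+$ with $|q_0(Y_\alpha(s))|<2\lambda$, since otherwise $q_0(Y_\alpha)$ has an inverse of norm less than $1/\lambda$. The roots of $q_0$ are distinct, so $z(s)/\alpha=1/Y_\alpha(s)-2$ is within $O(\lambda)$ of $z(0)/\alpha_0$ or its conjugate. Comparing phases in (5) gives $|s|=O(\sqrt\lambda)$. Comparing moduli then gives $|\alpha-\alpha_0|=O(\sqrt\lambda)$. Finally, $Y-Y_\alpha=(\alpha_0/\alpha-1)Y_\alpha(1-2Y)$. ∎

Since $\alpha_0>k_*$, condition (3) fails for $k=\alpha_0$ at some rational frequency $\omega_0\ne0$. Hence there is a combination $\xi(t)$ of $e^{\pm j\omega_0t}$ with mean power $1$, such that $H^{-1}\xi$ has mean power $\beta<1$. Let $\psi$ be the monic real quartic whose roots are $Y(\pm j\omega_0)$ and their conjugates. By Lemma 1(b), $\psi$ and the polynomials $q_\sigma$ with $\sigma\ge0$ small are pairwise coprime. Put $\chi_0=\psi q_0$.

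Let $L_k$ be the Laguerre polynomials. The functions $\ell_k(t)=\sqrt{2\sigma}\,e^{\sigma t}L_k(-2\sigma t)$ form an orthonormal basis of real $L^2(-\infty,0]$. In this basis, $S_\sigma\ell_0=0$ and $S_\sigma\ell_k=\ell_{k-1}$; this is the time-reversed adjoint of the usual Laguerre shift [12].

Let $\mathcal K_\sigma$ be the complex span of $\ell_0,\ell_1,\ell_2$, with orthogonal projection $\Pi_\sigma$. Then $\|h-\Pi_\sigma h\|=\|S_\sigma^3h\|$. A stable filter maps $\mathcal K_\sigma$ into itself, and its action there depends only on its value and first two derivatives at $\sigma$.

**Lemma 2.** *Let $\sigma,\sigma'\in(0,1]$.*

*(a) If $h\in\mathcal K_\sigma$ and $h'\in\mathcal K_{\sigma'}$, then $|\langle h,h'\rangle|\le O(\sqrt{\sigma'/\sigma})\,\|h\|\|h'\|$.*

*(b) For every $h$, $\ \|\Pi_\sigma h\|\le O(\sigma^{1/2})\|h\|+O(\sigma^{-3/2})\|\chi_0(Y)h\|$.*

*Proof.* Part (a) follows by pairing the $L^1$ norm of $h$ with the $L^\infty$ norm of $h'$.

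For (b), the zero of $\chi_0(Y(s))$ at $0$ is simple. Thus $\chi_0(Y)=c\frac{s}{s+1}+\big(\frac{s}{s+1}\big)^2V$, with $c\ne0$ and $V$ stable. Consequently,
$$
1-S_\sigma^2=\frac{4\sigma s}{(s+\sigma)^2}=\frac{4\sigma(s+1)}{c(s+\sigma)^2}\,\chi_0(Y)-\frac{4\sigma s^2}{c(s+\sigma)^2(s+1)}\,V .
$$
This gives $\|(1-S_\sigma^2)h\|\le O(\sigma^{-1})\|\chi_0(Y)h\|+O(\sigma)\|h\|$. Since $S_\sigma$ is a contraction,
$$
\|\Pi_\sigma h\|^2\le\|h\|^2-\|S_\sigma^4h\|^2\le2\|h\|\,\|(1-S_\sigma^4)h\|\le4\|h\|\,\|(1-S_\sigma^2)h\|.
$$
The arithmetic-geometric mean inequality completes the proof. ∎

### B. Encoding One Variable

Identify $\mathcal K_\sigma$ with coefficient vectors $a=(a_0,a_1,a_2)\in\mathbb C^3$. The inner product does not depend on $\sigma$ in these coordinates, and $S_\sigma$ acts as $Sa=(a_1,a_2,0)$. Let $\mathcal P=\{1,j,S,jS,S^2,jS^2\}$, and consider the six real equations
$$
\langle a,pa\rangle=m_p\qquad(p\in\mathcal P), \tag{6}
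$$
where $m_1=29$, $m_{jS}=-20$, $m_{S^2}=-6$, and the other $m_p$ are zero.

**Lemma 3.** *For $\kappa>1$ sufficiently close to $1$, equations (6) have exactly four solutions with $\|S^2a\|^2\le5$, namely $\pm a^+$ and $\pm a^-$. At each of them the Jacobian is nonsingular and $\|S^2a\|^2<5$. Moreover,*
$$
\|ja^+\|<\|ja^-\|,\qquad \|S^2a^-\|<\|S^2a^+\|. \tag{7}
$$

*Proof.* Since $\langle a,ja\rangle=\frac{\kappa^2-1}{2}\operatorname{Im}\sum a_k^2$, the equation for $p=j$ may be replaced by $\operatorname{Im}\sum a_k^2=0$. Consider this modified system at $\kappa=1$, and write $a(\zeta)=\sum a_k\zeta^k$. The other five equations say that $|a(\zeta)|=|a^\circ(\zeta)|$ on the unit circle, where $a^\circ=(3,4j,-2)$.

Both zeros of $a^\circ(\zeta)$ have squared modulus $3/2$. Up to a unimodular constant, every solution is obtained by reflecting some of these zeros in the circle, and each reflection multiplies $|a_2|^2$ by $3/2$. The bound $|a_2|^2\le5$ therefore forces $a$ to be a unimodular multiple of $a^\circ$. Since $\sum(a_k^\circ)^2=-3$, the remaining equation leaves $a=\pm a^\circ$ and $a=\pm ja^\circ$.

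Let $a'$ be in the kernel of the Jacobian at one of these points. Then $\operatorname{Re}(a'(\zeta)/a(\zeta))=0$ on the circle. The quotient is analytic on the closed disc, so $a'=j\lambda a$ with $\lambda$ real. The remaining linearized equation is $2\lambda\operatorname{Re}\sum a_k^2=0$, so $\lambda=0$. The implicit function theorem and compactness now give all claims except (7).

For $x$ near $1$, let $(u_1,u_2,u_3)$ be the real solution near $(3,4,2)$ of
$$
u_1^2+u_2^2+u_3^2=29,\qquad u_1u_3=6,\qquad u_2(u_1/x+xu_3)=20 .
$$
The linearization at $x=1$ is nonsingular, and gives $(u_1',u_2',u_3')=(-16/3,\ 20/9,\ 32/9)$. Substitution in (6) shows that the solutions are
$$
a^+=(u_1,\ ju_2/\kappa,\ -u_3)\ \text{ at }x=\kappa,\qquad a^-=(ju_1/\kappa,\ -u_2,\ -ju_3/\kappa)\ \text{ at }x=1/\kappa .
$$
In both cases,
$$
\|ja\|^2=x^2(29-u_2^2)+u_2^2/x^2,\qquad \|S^2a\|^2=u_3^2 .
$$
The derivatives of these expressions at $x=1$ are $-6$ and $128/9$, which proves (7). ∎

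Lemma 3 determines $\kappa_0$. The states $\pm a^+$ will represent *true*, and $\pm a^-$ will represent *false*. Associate the operator $p=j$ with a positive literal and $p=S^2$ with a negative literal, and call $\|pa\|^2$ the *cost* of the literal. By (7), there is $c_0>0$ such that every literal costs at least $c_0$ less when true than when false.

For a clause, let $W$ be its total cost when all three literals are false. Fix a rational threshold $\theta\in(W-c_0,W)$. Only four such constants are needed, one for each number of negative literals.

### C. Encoding a Formula

Give variable $i$ the scale $\sigma_i=n^{-8i}$, and write $\mathcal K_i,\Pi_i,S_i,q_i$ for the corresponding objects. Let
$$
\chi=\chi_0\prod_{i=1}^nq_i^3,\qquad D=\deg\chi=6n+6 .
$$
Define real polynomials of degree less than $D$ as follows.

- The polynomial $r_0$ is divisible by $\chi/q_0$, and $r_0(Y(0))=1$.
- For $p\in\mathcal P$, the polynomial $r_{i,p}$ is divisible by $\chi/q_i^3$, and $r_{i,p}(Y(s))-p(S_i(s))$ has a zero of order at least three at $\sigma_i$.

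These exist by Hermite interpolation, since Lemma 1(b) shows that $Y(\sigma)$ is nonreal and $Y'(\sigma)\neq0$ for small $\sigma\ge0$. Their coefficients are rational and computable in polynomial time. The filter $r_{i,p}(Y)$ acts as $p(S_i)$ on $\mathcal K_i$, and as zero on every other $\mathcal K_l$.

A *test* is a triple $(r,m,\tau)$. It is meant to require $\langle f,r(Y)f\rangle=m$ and $\|r(Y)f\|^2\le\tau$ for a unit signal $f$. The following tests are used.

- **T1:** $(\chi,\ 0,\ \delta)$.
- **T2:** $(r_0,\ n^{-2},\ 1)$.
- **T3:** $(r_{i,p},\ m_pn^{-2},\ \tau_p)$ for all $i$ and $p$, where $\tau_{S^2}=5n^{-2}$ and $\tau_p=1$ otherwise.
- **T4:** $\big(\sum r_{i,p},\ n^{-2}\sum m_p,\ \theta n^{-2}\big)$ for each clause, with the sums taken over its three literals.

Here $\delta=2^{-n^\nu}$ for a constant integer $\nu$. Call a quantity *negligible* if it is at most $2^{\mathrm{poly}(n)}\delta^{1/4}$, for a polynomial that does not depend on $\nu$. Only finitely many estimates of this form occur below, and $\nu$ is chosen so that all of them are less than $2^{-n}$.

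For each test, put $v=\tau-m^2\in[-1,1]$ and define two *guard polynomials*
$$
\pi_\pm=1-\tfrac12\delta^2v\pm\delta(r-m).
$$
For $\|f\|=1$ and $e=\langle f,r(Y_\alpha)f\rangle-m$, expansion gives
$$
\|\pi_\pm(Y_\alpha)f\|^2=1+\delta^2\big(\|r(Y_\alpha)f\|^2-\tau\big)+\tfrac14\delta^4v^2-2\delta^2me\pm\delta(2-\delta^2v)e. \tag{8}
$$

**Lemma 4.** *Let $\alpha>0$ and $\|f\|=1$. If $\|\pi(Y_\alpha)f\|^2\le1+\delta^3$ for every guard polynomial $\pi$, then $|\alpha-\alpha_0|<2^{-n}$ and $\Phi$ is satisfiable.*

*Proof.* For one choice of sign, the last two terms in (8) sum to at least $\delta|e|$. Hence, for every test,
$$
|e|\le2\delta,\qquad\|r(Y_\alpha)f\|^2\le\tau+\delta. \tag{9}
$$

First, the coupling is located. By T2, the signal $h=r_0(Y_\alpha)f$ has norm at least $n^{-2}-2\delta$. Since $\chi$ divides $q_0r_0$ and $\|Y_\alpha\|\le1$, test T1 gives $\|q_0(Y_\alpha)h\|\le2^{\mathrm{poly}(n)}\delta^{1/2}\|h\|$. By Lemma 1(c), $|\alpha-\alpha_0|$ and $\|Y_\alpha-Y\|$ are negligible. Thus (9) holds with $Y$ in place of $Y_\alpha$, up to negligible errors.

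Next, $f$ is decomposed. Put
$$
f_i=\Pi_i\,r_{i,1}(Y)f\quad(1\le i\le n),\qquad f_0=f-\sum_{i=1}^nf_i .
$$
The polynomials $q_i^3r_{i,1}$, $\ r_{i,p}(1-r_{i,1})$, and $\chi_0(1-\sum_ir_{i,1})$ are divisible by $\chi$, with quotients of polynomial bit length. By T1 and Lemma 1(b), the following signals therefore have negligible norm:
$$
r_{i,1}(Y)f-f_i,\qquad r_{i,p}(Y)f-p(S_i)f_i,\qquad\chi_0(Y)f_0. \tag{10}
$$
Let $M=\max_{i\ge1}\|f_i\|$, so that $\|f_0\|\le1+nM$. Lemma 2 gives
$$
\|\Pi_if-f_i\|\le O(n^{-4})(1+2nM).
$$
Since $\|\Pi_if\|\le1$, it follows that $M\le2$, and hence that $\|\Pi_if-f_i\|=O(n^{-3})$.

Finally, an assignment is read off. Let $a^{(i)}\in\mathbb C^3$ be the coefficient vector of $nf_i$. By T3 and (10),
$$
\big|\langle a^{(i)},pa^{(i)}\rangle-m_p\big|\le O(n^{-2})\big(1+\|a^{(i)}\|\big),\qquad\|S^2a^{(i)}\|^2\le5+O(n^{-2}).
$$
The case $p=1$ bounds $\|a^{(i)}\|$. By compactness and Lemma 3, each $a^{(i)}$ is within $o(1)$ of one of $\pm a^+,\pm a^-$, uniformly as $n\to\infty$. This defines a truth assignment.

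If some clause were false, then (10) and Lemma 2(a) would give $n^2\|r(Y)f\|^2=W+o(1)$ for its test. This contradicts T4, because $\theta<W$. ∎

For the converse, call a signal *admissible* if it has unit norm, is smooth on $(-\infty,0]$, and vanishes for all sufficiently negative times. Let $\mathcal F$ consist of $H^{-1}=1+z/\alpha_0$ and all the guard filters $\pi(Y)$. Note that $z$ is differentiation plus a stable filter.

**Lemma 5.**

*(a) If $\Phi$ is satisfiable, there is an admissible $f$ with $\|Ff\|^2\le1-\delta^3/2$ for all $F\in\mathcal F$.*

*(b) For every $\Phi$, there are admissible $f,\tilde f$ with $\|Ff\|^2+\|F\tilde f\|^2\le2-\delta^3$ for all $F\in\mathcal F$.*

*Proof.* Fix any truth assignment. Let $a^{(i)}$ range over a small fixed closed ball about the corresponding state $a^\pm$. Let $f_i\in\mathcal K_i$ have coefficient vector $a^{(i)}/n$, and put $h=\sum_if_i$. By Lemma 2(a),
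$$
n^2\langle h,p(S_i)f_i\rangle=\langle a^{(i)},pa^{(i)}\rangle+O(n^{-3}),
$$
where the error is a continuous function of all the $a^{(l)}$.

The map in (6) has a smooth local inverse at $a^\pm$. Applying this inverse to $(m_p)$ minus the error gives a continuous map of the product of the balls into itself. By Brouwer's theorem, there is a choice $a^{(i)}=a^\pm+O(n^{-3})$ for which
$$
\langle h,r_{i,p}(Y)h\rangle=m_pn^{-2}\qquad\text{for all }i,p.
$$
Summing the equations with $p=1$ gives $\|h\|^2=29/n$.

Choose a real function $\eta\in C_c^\infty(-2,-1)$ with unit $L^2$ norm, and set
$$
f^L(t)=h(t)+L^{-1/2}\eta(t/L)\Big(n^{-1}+\sqrt{1-29/n-n^{-2}}\ \xi(t)\Big).
$$
Let $L\to\infty$. By Plancherel's theorem, each filter acts on a windowed exponential by its frequency response, up to an error that tends to zero in norm. The windowed constant, the windowed sinusoid, and any fixed signal become mutually orthogonal. Therefore $\|f^L\|\to1$, and the following hold asymptotically:

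- $\chi(Y)$ annihilates $f^L$;
- $r_0(Y)$ extracts the windowed constant;
- $r_{i,p}(Y)$ extracts $p(S_i)f_i$.

Thus $e\to0$ in every test. In T1–T3, the limit of $\|r(Y)f^L\|^2$ is at most $\tau-\delta$. In T4, the limit is $n^{-2}$ times the cost of the clause, up to $O(n^{-5})$. Also, $H^{-1}$ maps each $\mathcal K_i$ into itself with norm $O(1)$, so Lemma 2(a) gives
$$
\lim_{L\to\infty}\|H^{-1}f^L\|^2=\beta+O(1/n).
$$

For a satisfying assignment, every clause costs at most $W-c_0<\theta$. By (8), the limit of $\|Ff^L\|^2$ is then at most $1-\delta^3+\delta^4/4$ for every $F\in\mathcal F$. Taking $L$ large, cutting off the exponentially decaying tail of $h$ smoothly, and normalizing proves (a).

For (b), use the all-true and all-false assignments. Each literal is true in exactly one of them, so the average cost of every clause is at most $W-3c_0/2<\theta$. The same argument applies to the average of (8) over the two signals. ∎

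### D. Network Realization

The digraph has a root $o$, a collector $b$, and disjoint *branches* leading from $o$ to $b$. Put $\rho=2^{-D-1}8^{-D-2}$. Each branch is assigned a polynomial $P(x)=\sum_kP_kx^k$:

- there are eight *driver* branches, with $P(x)=\rho\,x(1+x)^D$;
- for each guard polynomial $\pi$ there is a *guard* branch, with $P(x)=\rho\,x^2(1+x)^D\pi\big(\tfrac{x}{1+x}\big)$.

The coefficients of $x^k(1+x)^{D-k}$ are bounded by the corresponding coefficients of $(1+x)^D$. The absolute values of the coefficients of $\pi-1$ sum to less than $1/2$. Hence $P_k\ge0$ and $\sum_k8^{k-1}P_k\le1/8$ in every branch.

A branch consists of vertices $v_1,\dots,v_{\deg P-1}$ and a *terminal*. With $v_0=o$, the edge $v_{k-1}\to v_k$ has weight $1/8$, and the edge from $v_{k-1}$ to the terminal has weight $8^{k-1}P_k$. The vertices $v_k$ with $k\ge1$ and the terminal are called *relays*.

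Each relay has eight private *ballast* vertices, which also belong to its branch. Their edges into the relay have equal weights, chosen to make its in-degree $1$.

Each driver terminal has an edge to $b$ of weight $(1-\delta^4)/8$. The guard terminals have edges to $b$ with equal weights totaling $\delta^4$.

Finally, let $\gamma=\delta^5/K$, with $\gamma=0$ if $K=\infty$. Add an edge of weight $\gamma$ from $b$ to $o$, and from each relay to each of its ballast vertices.

This digraph is computable in polynomial time and has $\Delta=1$. It is acyclic if $\gamma=0$ and strongly connected otherwise.

*Proof of Theorem 1.* Let $\alpha\le K$. Every vertex other than the source satisfies
$$
y_i=H_{\alpha d_i}\sum_l\frac{g_{il}}{d_i}\,y_l,
$$
with $y_i=0$ if $d_i=0$. By Lemma 1(a), $\|H_\alpha\|\le2$ and $\|H_{\alpha\gamma}\|=O(\delta^5)\le1/8$.

*Step 1: attenuation away from the collector.* Write $M_i=\max_{l\in\mathcal N(i)}\|y_l\|$. The claim is that
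$$
\|y_i\|\le\tfrac23M_i \tag{11}
$$
at every vertex other than the source, except possibly at $b$ when the source is $o$.

For the root and the ballast vertices, this follows from $\|H_{\alpha\gamma}\|\le1/8$. At a relay, the non-ballast edges have total weight at most $1/8$. At most one of its ballast vertices is the source, and that edge has weight at most $1/8$. The other ballast signals have norm at most $\|y_i\|/8$. Therefore $\|y_i\|\le2(M_i/4+\|y_i\|/8)$, which is (11).

Now suppose that the source lies in a branch. In every other branch, (11) bounds all signals by $\|y_o\|\le\|y_b\|/8$. Each edge into $b$ has weight at most $1/8$, so $\|y_b\|\le2(M_b/8+\|y_b\|/8)$. This proves the claim.

*Step 2: internal stability.* Consider an eigenvector of the complex form of (1), with eigenvalue in $\overline{\mathbb C}_+$. By the pointwise bounds in Lemma 1(a), the moduli of its outputs satisfy (11) at every vertex, since there is no source. Its outputs therefore vanish. The eigenvalue is then an eigenvalue of $A$, which is impossible. This proves property 1. The synchronization manifold is an invariant subspace, so it is asymptotically stable.

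*Step 3: reduction to one cutset.* Propagation stability is equivalent to the condition
$$
\|y_b\|\le M_b\quad\text{for all disturbances at }o\text{ and all horizons.} \tag{12}
$$
Necessity follows by taking $\mathcal V_C=\mathcal N(b)$ and $\mathcal V_B=\{b\}$.

Conversely, assume (12), and suppose that the maximum energy on some $\mathcal V_B$ exceeds the maximum on $\mathcal V_C$. All incoming neighbors of a maximizer lie in $\mathcal V_B\cup\mathcal V_C$, so (11) fails at every maximizer. Thus the source is $o$, and $b$ is the only maximizer. But (12) then supplies a second maximizer in $\mathcal V_B$, a contradiction.

*Step 4: the response to the root.* Let the source be $o$, and put
$$
\hat f=\rho H_\alpha(1+H_\alpha)^Dy_o,\qquad f=H_\alpha\hat f .
$$
Eliminating the ballast of a relay multiplies its filter $H_\alpha$ by $(1-\bar gH_\alpha H_{\alpha\gamma})^{-1}$, where $\bar g\le1$ is the total ballast weight. A terminal therefore carries the signal $\sum_kP_kH_\alpha^k(1+\epsilon_k)y_o$, where the $\epsilon_k$ are stable filters of norm $O(n\delta^5)$.

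The filter $(1+H_\alpha)^{-1}=1-Y_\alpha$ has norm at most $2$, and $2^{O(n)}\delta^5\le\delta^4$. Expressing the errors in terms of $f$ for guards and $\hat f$ for drivers gives
$$
\begin{aligned}
&\|y_c-\pi(Y_\alpha)f\|\le\delta^4\|f\| &&\text{at the guard terminal }c\text{ for }\pi,\\
&y_c=(1+\epsilon)\hat f,\quad \epsilon\text{ stable},\ \|\epsilon\|\le\delta^4 &&\text{at a driver terminal }c,\\
&\|y_b-f\|\le O(\delta^4)\|f\|.
\end{aligned} \tag{13}
$$
The last line follows from the first two, because $H_\alpha$ commutes with $\epsilon$.

*Step 5: conclusion.* Suppose that (12) fails. By (13), $f\ne0$, and every guard polynomial satisfies
$$
\|\pi(Y_\alpha)f\|^2\le(1+O(\delta^4))\|f\|^2\le(1+\delta^3)\|f\|^2 .
$$
By Lemma 4, $\Phi$ is satisfiable and $|\alpha-\alpha_0|<2^{-n}$. This proves property 2 and the second half of property 3.

Suppose finally that $\Phi$ is satisfiable and $\alpha=\alpha_0$. Take $f$ from Lemma 5(a), and prescribe $y_o=\rho^{-1}(1-Y)^DH^{-2}f$. The other outputs are causal stable filterings of $y_o$. This trajectory is the zero-state response to the smooth disturbance
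$$
w=zy_o-\alpha_0\gamma(y_b-y_o),
$$
which is supported in a finite interval $[-T,0]$. By (13), every terminal has energy at most $1-\delta^3/2+O(\delta^4)$, whereas $b$ has energy $1+O(\delta^4)$. Thus (12) fails. The inequalities are strict, so they persist when $w$ is approximated by a polynomial on $[-T,0]$. ∎

A finite $K$ is unavoidable for strongly connected digraphs with $N\ge2$. Fix a source $o$, and a frequency $\omega\ne0$ with $\operatorname{Re}z(j\omega)<0$. Let $L_o$ be the Laplacian with the source row and column removed. In steady state,
$$
y_i/y_o=1-(L_o^{-1}\mathbf 1)_i\,z(j\omega)/\alpha+O(\alpha^{-2}),\qquad i\ne o,
$$
where the implied constant now depends on the graph. Since $L_o^{-1}\mathbf 1$ is entrywise positive, these ratios exceed one in modulus for large $\alpha$. Hence $\alpha^*<\infty$.

### E. Averaging Certificates

The proof of (4) in [5] bounds $E_i$ by an average of the energies on $\mathcal N(i)$, with weights $g_{il}/d_i$. A natural refinement is to optimize these weights for each source, using the whole network model. The construction limits this refinement without any complexity assumption.

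**Theorem 2.** *Take the network of Theorem 1 for an unsatisfiable formula, so that it is propagation stable for every $\alpha\le K$. At $\alpha=\alpha_0$, the following hold.*

1. *There is no probability vector $\mu$ on $\mathcal N(b)$ such that $E_b(T)\le\sum_c\mu_cE_c(T)$ for all disturbances at $o$ and all horizons.*
2. *If each subsystem is replaced by two uncoupled copies of $\Sigma_\kappa$, the network is not propagation stable.*

*Proof.* Realize the two signals of Lemma 5(b) on a common horizon, as in Step 5. By (13), the resulting energies satisfy
$$
E_c+\tilde E_c\le2-\delta^3+O(\delta^4)<E_b+\tilde E_b\qquad\text{for all }c\in\mathcal N(b).
$$
Summing an averaging inequality over the two disturbances would contradict this. In the duplicated network, apply one disturbance to each copy. The energies add, so the inequality for the cutset $\mathcal N(b)$ is violated. ∎

## V. Example

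The results are illustrated for $\kappa$ close to $1$. At $\kappa=1$, the matrix $G(j\omega)$ is normal, and
$$
\operatorname{Re}\frac1{z(j\omega)}=\frac{5-6x-3x^2}{(1+x^2)^2},\qquad x=\omega+3 .
$$
The minimum of this expression is approximately $-1.096$, so $k_*\approx0.456$. By continuity, $\alpha_0=1/2$ is admissible in Theorem 1 when $\kappa$ is close enough to $1$.

Let $\Phi$ consist of all eight clauses on three variables, padded with unused variables, and take $K=\infty$. The formula is unsatisfiable, so the network is propagation stable at every coupling. The local test certifies it only up to about $0.456$, and averaging at $b$ fails at $0.5$. Duplicating the subsystem preserves the gain of every node-to-node transfer matrix at every frequency, yet it lowers the margin from infinity to at most $0.5$. No criterion based on the graph and these gains alone can therefore be exact for all subsystems.

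Now delete one clause. This removes two guard branches and redistributes edge weight of total size less than $\delta^4$. The formula becomes satisfiable, and the margin again falls to at most $0.5$. The network nevertheless remains propagation stable at every coupling outside a window of radius $2^{-n}$ about $0.5$. Propagation stability is thus not monotone in the coupling strength, and checks on a coarse grid of couplings can miss its loss.

The example also shows the scope of the results. The reduction uses directed edges and weights of widely different sizes, and the violations it establishes are exponentially small. It does not address undirected graphs, polynomially bounded weight ratios, or a version of Definition 1 that tolerates a fixed amount of amplification.

## References

[1] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Automatic Control*, vol. 41, no. 3, 1996.

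[2] A. Pant, P. Seiler, and K. Hedrick, "Mesh stability of look-ahead interconnected systems," *IEEE Trans. Automatic Control*, vol. 47, no. 2, 2002.

[3] S. Stüdli, M. M. Seron, and R. H. Middleton, "From vehicular platoons to general networked systems: String stability and related concepts," *Annual Reviews in Control*, vol. 44, 2017.

[4] S. Sarker and S. Roy, "On the spatial pattern of input-output metrics for a network synchronization process," arXiv:2207.10868, 2022.

[5] S. Roy, S. Sarker, and M. Xue, "Propagation stability concepts for network synchronization processes," arXiv:2210.04370, 2022.

[6] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Mathematical Systems, Estimation, and Control*, vol. 3, no. 3, 1993.

[7] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

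[8] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, no. 9, 2000.

[9] G. Barkai and I. Shames, "On the NP-hardness of unconstrained static output feedback stabilization," arXiv:2609.38728, 2026.

[10] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[12] B. Wahlberg, "System identification using Laguerre models," *IEEE Trans. Automatic Control*, vol. 36, no. 5, 1991.
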